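# PROJECTIVE LEGENDRE TRANSFORM COORDINATES AND THE ADDITIVE DISTORTION BETWEEN POLAR HILBERT GEOMETRIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lagarias showed that the projective Legendre transform straightens Karmarkar's projective scaling trajectories, making them geodesics for the Hilbert metric of the polar polytope. This paper shows that the transform also preserves Hilbert distances up to a bounded additive error, and determines how small that error can be. Let $C\subset\mathbf R^n$ be a convex body with $0$ in its interior. Let $\psi$ be the transform defined by a logarithmically homogeneous self-concordant barrier of parameter $\nu$ on the cone over $C$. Then $\psi$ straightens the trajectories, and

$$|d_C(x,y)-d_{C^\circ}(\psi(x),\psi(y))|\le 2\log(\nu-1).$$

For a linear program with $m$ constraints the constant is $2\log(m-1)$, and it is sharp when $n\ge2$ and $m\ge n+2$. Every such body has a barrier for which the error is at most $2\log n$. Conversely, for $n\ge12$ there is a polytope $P$ such that every map from $\operatorname{Int}(P)$ to $\operatorname{Int}(P^\circ)$, continuous or not, has additive distortion at least $2\log\frac{n-11}{6}$. The least distortion attainable for all $n$-dimensional bodies is therefore $2\log n+O(1)$.

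## 1. INTRODUCTION

This paper concerns the metric properties of *projective scaling trajectories*, or *P-trajectories*, the curves traced by the continuous form of Karmarkar's algorithm. Let $\mathsf H$ be a set of constraints $\langle a_j,x\rangle\ge b_j$, $1\le j\le m$, whose polytope $P\subset\mathbf R^n$ is bounded and has $0$ as a strictly feasible point. With $f(x)=-\sum_j\log(\langle a_j,x\rangle-b_j)$ and $\nu=m$, the *projective Legendre transform* is

$$\psi(x)=\frac{\nabla f(x)}{\nu+\langle\nabla f(x),x\rangle}.\tag{1.1}$$

Lagarias [L, Theorems 3.2, 6.1, 7.1] proved that $\psi$ is a bijection from $\operatorname{Int}(P)$ to the interior of the polar polytope $P^\circ$, and that it takes P-trajectories to line segments. They are therefore shortest curves for the metric

$$d_{\mathsf H}(x,y)=d_{P^\circ}(\psi(x),\psi(y)),$$

where $d_C$ denotes the Hilbert metric of a convex body $C$.

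The metric $d_{\mathsf H}$ depends on the list of constraints, and [L] does not relate it to the Hilbert metric $d_P$ of the feasible region. We prove in §4 that

$$0\le d_P(x,y)-d_{\mathsf H}(x,y)\le2\log(m-1)\tag{1.2}$$

for all $x,y\in\operatorname{Int}(P)$. The constant is sharp for $n\ge2$ and $m\ge n+2$. Thus a P-trajectory is a geodesic of $P$ itself up to an additive error, and this error depends neither on the coefficients of the program nor on the distance travelled.

The result is not confined to polytopes. Let $C$ be a convex body with $0\in\operatorname{Int}(C)$. Formula (1.1) makes sense for every logarithmically homogeneous self-concordant barrier of parameter $\nu$ on the cone over $C$. Define the *distortion* of a map $g$ between metric spaces by

$$\operatorname{dis}(g)=\sup_{x,y}|d(g(x),g(y))-d(x,y)|.$$

Theorems 3.1 and 4.1 show that $\psi:\operatorname{Int}(C)\to\operatorname{Int}(C^\circ)$ still straightens P-trajectories, and that for the two Hilbert metrics

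$$\operatorname{dis}(\psi)\le2\log(\nu-1).\tag{1.3}$$

A barrier with $\nu=n+1$ always exists, so distortion at most $2\log n$ can always be achieved.

The larger part of the paper shows that no other change of variables does appreciably better in the worst case. Put

$$\mathcal D(n)=\sup_C\ \inf_g\ \operatorname{dis}(g),$$

where $C\subset\mathbf R^n$ is as above and $g$ runs over *all* maps $\operatorname{Int}(C)\to\operatorname{Int}(C^\circ)$. The map $g$ need not be continuous or onto, and it need not straighten any curves. Theorem 6.1 and (1.3) give

$$2\log\frac{n-11}{6}\le\mathcal D(n)\le2\log n\qquad(n\ge12).\tag{1.4}$$

It follows that the supremum of the Gromov–Hausdorff distance between an $n$-dimensional Hilbert geometry and its polar is $\log n+O(1)$.

We now describe the closest earlier work. Hildebrand [Hi3, Theorem 5.6] proved that (1.1) is a bijection for general barriers. His local estimates [Hi3, §3] compare the Hilbert metric with the Riemannian metric of the barrier up to a constant factor. Such estimates make $\psi$ bi-Lipschitz, but they allow an error that grows with the distance. Tholozan [T] obtained a one-sided additive bound for the Blaschke distance in terms of the Hilbert distance, and Hildebrand [Hi2] found optimal inequalities of that kind. Two-sided additive results are known for special bodies. The duality map of a symmetric cone is an exact isometry (see Walsh [W]), and uniformly convex $C^2$ bodies are roughly isometric to hyperbolic space (Foertsch [Fo]).

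To our knowledge (1.2)–(1.4) are new. The upper bounds are short deductions from a standard inequality of Nesterov and Nemirovski [NN]. The straightening of trajectories for general barriers is the calculation of Bayer and Lagarias [BL] done in homogeneous coordinates, and we claim no novelty for it.

Background on cones and barriers is collected in §2. Trajectories are treated in §3, and the upper bounds in §4. In §5 we show that on a polytope without combinatorial symmetries, a map of finite distortion is close to the identity at large scales. This is used in §6 to prove the lower bound.

## 2. Cones, Hilbert metrics, and barriers

This section fixes notation and lists the known facts that we use. Throughout, $C\subset\mathbf R^n$ is a compact convex set with $0\in\operatorname{Int}(C)$.

**A. Cones and polarity.** The polar body is $C^\circ=\{a:\langle a,x\rangle\le1\text{ for all }x\in C\}$. The cone over $C$ and its dual cone of linear functionals are

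$$K=\{t(1,x):t\ge0,\ x\in C\},\qquad K^*=\{t(1,-a):t\ge0,\ a\in C^\circ\}.$$

A positive multiple of $(1,x)$ *represents* $x$, and a positive multiple of $(1,-a)$ represents $a$. We write $X\le Y$ if $Y-X\in K$, and we order functionals by $K^*$ in the same way.

**B. The Hilbert metric.** For $X,Y\in\operatorname{Int}(K)$ put

$$M(Y/X)=\min\{\lambda:Y\le\lambda X\}=\max_{0\ne U\in K^*}\frac{U(Y)}{U(X)}.\tag{2.1}$$

If $X,Y$ represent $x,y$, then

$$d_C(x,y)=\log\big(M(Y/X)\,M(X/Y)\big),\tag{2.2}$$

see [LN, Chapter 2]. This is the logarithm of the cross-ratio, with no factor $\frac12$, as in [L]. The same formulas for $K^*$ give $d_{C^\circ}$. Each open chord of a convex body is isometric to $\mathbf R$.

When $C$ is a polytope, the maximum in (2.1) is attained at a functional defining a facet. The corresponding maximum for $K^*$ is attained at a vector representing a vertex of $C$.

**C. Barriers.** A *$\nu$-barrier* is a convex $C^3$ function $F$ on $\operatorname{Int}(K)$ that tends to $\infty$ at the boundary and satisfies

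$$F(tX)=F(X)-\nu\log t,\qquad |F'''(X)[V,V,V]|\le2\|V\|_X^3,$$

where $\|V\|_X^2=F''(X)[V,V]$. Every cone $K\subset\mathbf R^{n+1}$ as above has an $(n+1)$-barrier [Hi1, Fx]. Put

$$X^*=-F'(X)/\nu.$$

We need three facts from [NN, Chapter 2].

1. The Hessian is positive definite, $X^*(X)=1$, and $F''(X)X=\nu X^*$. The map $X\mapsto X^*$ is a diffeomorphism from $\operatorname{Int}(K)$ onto $\operatorname{Int}(K^*)$, homogeneous of degree $-1$.
2. If $\|V\|_X\le1$, then $X-V\in K$.
3. If $Y\in K$, then $\|Y\|_X\le\nu X^*(Y)$.

The last two facts give

$$Y\le\nu X^*(Y)\,X\qquad(Y\in K).\tag{2.3}$$

Applying a functional $U\in K^*$ to (2.3), for every $Y\in K$, gives the dual statement

$$U\le\nu\,U(X)\,X^*\qquad(U\in K^*).\tag{2.4}$$

For a constraint set $\mathsf H$ put $s_j(t,x)=\langle a_j,x\rangle-b_jt$. The *logarithmic barrier* $F=-\sum_j\log s_j$ is an $m$-barrier, and for it

$$X^*=\frac1m\sum_{j=1}^m\frac{s_j}{s_j(X)}.\tag{2.5}$$

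## 3. P-trajectories in a convex body

This section extends the linearization theorem of [L] to an arbitrary $\nu$-barrier $F$. Put $f(x)=F(1,x)$ and define $\psi$ by (1.1). For $X=(1,x)$, the identity $X^*(X)=1$ gives

$$X^*=\omega\,(1,-\psi(x)),\qquad\omega=1+\nu^{-1}\langle\nabla f(x),x\rangle>0.\tag{3.1}$$

So $X^*$ represents $\psi(x)$.

An objective function $\langle c,x\rangle-c_0$ with $c\neq0$ is *normalized* if its minimum on $C$ is zero. In that case $c_0<0$ and $c/c_0\in\partial C^\circ$. Let $L=(-c_0,c)$ be the corresponding linear functional.

The restriction of $F$ to the section $\{Y\in K:X^*(Y)=1\}$ is smallest at $X$. Radial projection of $C$ onto this section is therefore a projective transformation that centers $x$. Let $V$ be the direction of steepest descent of $L$ within the section, for the Hessian metric at $X$:

$$X^*(V)=0,\qquad F''(X)[V,W]=-L(W)\quad\text{whenever }X^*(W)=0.\tag{3.2}$$

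The *projective scaling direction* at $x$ is the image of $V$ under radial projection back to $C$. A *P-trajectory* is a maximal integral curve of this direction field. For the logarithmic barrier this is the centering definition of [L, §5].

**Theorem 3.1.** *For every $\nu$-barrier, $\psi$ is a diffeomorphism from $\operatorname{Int}(C)$ onto $\operatorname{Int}(C^\circ)$. It maps the P-trajectories of a normalized objective function onto the open chords of $\operatorname{Int}(C^\circ)$ that end at $c/c_0$.*

*Proof.* The first assertion follows from (3.1) and fact 1 of §2C.

By (3.2), $F''(X)V+L$ is a multiple of $X^*$. Since $F''(X)[V,X]=\nu X^*(V)=0$, the multiple is $L(X)$. So the derivative of $X^*$ in the direction $V$ is $\nu^{-1}(L-L(X)X^*)$. The second term is radial and does not move the point that $X^*$ represents. By (3.1) the derivative of $\psi$ is then

$$\frac{c_0\psi-c}{\nu\omega}=\frac{|c_0|}{\nu\omega}\Big(\frac c{c_0}-\psi\Big).$$

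Thus the transformed field points toward $c/c_0$ everywhere, and its maximal integral curves are the stated chords. $\square$

The endpoint is printed as $-c/c_0$ in [L, Theorem 6.1]. With the polarity convention of §2A the sign is the one given here.

## 4. The distortion of the projective Legendre transform

This section proves (1.2) and (1.3) and gives two consequences.

**Theorem 4.1.** *Let $\psi$ be the projective Legendre transform of a $\nu$-barrier on the cone over $C$. Then*

$$|d_C(x,y)-d_{C^\circ}(\psi(x),\psi(y))|\le2\log(\nu-1)\qquad(x,y\in\operatorname{Int}(C)).\tag{4.1}$$

*For the logarithmic barrier of $m$ constraints defining a polytope $P$,*

$$0\le d_P(x,y)-d_{\mathsf H}(x,y)\le2\log(m-1).\tag{4.2}$$

*For all $n\ge2$ and $m\ge n+2$ there is a set of $m$ constraints on $\mathbf R^n$ with $\sup(d_P-d_{\mathsf H})=2\log(m-1)$.*

*Proof.* The idea is to compare both distances with the self-dual quantity $X^*(Y)\,Y^*(X)$.

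Let $x\ne y$ be represented by $X,Y$. Put $\kappa=\nu-1$, $M=M(Y/X)$ and $\mu=1/M(X/Y)$, so that $d=d_C(x,y)=\log(M/\mu)>0$. Both $Y-\mu X$ and $MX-Y$ lie in $K$, and the least multiple of $X$ dominating either of them is $(M-\mu)X$. Applying (2.3) to these two vectors gives

$$M-\mu\le\nu(X^*(Y)-\mu),\qquad M-\mu\le\nu(M-X^*(Y)).$$

Equivalently,

$$M+\kappa\mu\le\nu X^*(Y)\le\kappa M+\mu.$$

In particular $\kappa\ge1$. Exchanging $X$ and $Y$ replaces $(M,\mu)$ by $(1/\mu,1/M)$. We multiply the two estimates and take square roots, obtaining

$$e^{d/2}+\kappa e^{-d/2}\le\nu\sqrt{X^*(Y)\,Y^*(X)}\le\kappa e^{d/2}+e^{-d/2}.\tag{4.3}$$

Only (2.3) and $X^*(X)=Y^*(Y)=1$ were used. By (2.4) the same argument applies to $X^*,Y^*$ in $K^*$, and the middle term is unchanged. So (4.3) also holds with $d$ replaced by $d'=d_{C^\circ}(\psi(x),\psi(y))$.

Let $q(t)=t+\kappa/t$. The lower bound for $d$ and the upper bound for $d'$ give

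$$q(e^{d/2})\le q(\kappa e^{d'/2}).$$

Since $q$ is strictly increasing on $[\kappa,\infty)$, we get $e^{d/2}\le\kappa e^{d'/2}$. The same holds with $d$ and $d'$ exchanged, which proves (4.1).

For the logarithmic barrier, $\mu X\le Y\le MX$ and (2.5) give $M^{-1}X^*\le Y^*\le\mu^{-1}X^*$. Hence $d'\le d$, and (4.2) follows.

For sharpness, take $m-2$ constraints that define a polytope $Q\subset\mathbf R^{n-1}$, allowing redundant ones. Translate $Q$ so that its logarithmic barrier is smallest at $0$. Add two constraints to obtain $P=Q\times[-1,1]$. Then

$$\psi(0,t)=(0,\tau),\qquad\tau=\frac{2t}{m-(m-2)t^2},\qquad\frac{1+\tau}{1-\tau}=\frac{1+t}{1-t}\cdot\frac{m-(m-2)t}{m+(m-2)t}.$$

The last coordinate axis meets both $P$ and $P^\circ$ in $[-1,1]$. For the pair of points $(0,\pm t)$ with $0<t<1$, we therefore have

$$d_P-d_{\mathsf H}=2\log\frac{m+(m-2)t}{m-(m-2)t}.$$

This tends to $2\log(m-1)$ as $t\to1$. $\square$

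**Corollary 4.2.** *Every P-trajectory of a $\nu$-barrier and a normalized objective function has a parametrization $\gamma:\mathbf R\to\operatorname{Int}(C)$ such that*

$$\big|\,d_C(\gamma(s),\gamma(t))-|s-t|\,\big|\le2\log(\nu-1)\qquad(s,t\in\mathbf R).$$

*Proof.* Parametrize the chord of Theorem 3.1 by Hilbert arc length and apply (4.1). $\square$

The second consequence concerns packing. For $G\subset\operatorname{Int}(C)$, let $N_C(G,r)$ be the largest number of points of $G$ whose mutual $d_C$-distances are at least $r$. Arya and Mount [AM] proved a polarity theorem for Hilbert covering numbers at bounded radii, with a factor exponential in $n$. At large radii the transform gives a comparison with no factor, at the cost of a shift in the radius.

**Corollary 4.3.** *If $G\subset\operatorname{Int}(C)$ is a convex body with $0\in\operatorname{Int}(G)$, then for all $r>0$*

$$N_C\big(G,\,r+2\log(n+1)\big)\le N_{G^\circ}(C^\circ,r).$$

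*Proof.* Use an $(n+1)$-barrier on the cone over $C$, and let $x,y\in G$. In formula (2.1) for the body $G^\circ$, test $X^*/Y^*$ at $Y$ and test $Y^*/X^*$ at $X$. Together with (4.3) this gives

$$d_{G^\circ}(\psi(x),\psi(y))\ge\log\big(X^*(Y)\,Y^*(X)\big)\ge d_C(x,y)-2\log(n+1).$$

So $\psi$ takes a packing of the first kind to one of the second kind. $\square$

## 5. Maps of finite distortion on a polytope

This section provides the control on arbitrary maps that §6 requires. Call a polytope *asymmetric* if its face lattice has no anti-automorphism and no automorphism other than the identity.

**Theorem 5.1.** *Let $P\subset\mathbf R^n$, $n\ge2$, be an asymmetric polytope with $0\in\operatorname{Int}(P)$. If $h:\operatorname{Int}(P)\to\operatorname{Int}(P)$ has finite distortion, then*

$$\sup\{d_P(h(x),x):d_P(0,x)\le T\}=o(T)\qquad(T\to\infty).$$

The proof uses a model of $P$ built from flags of faces. Such models appear in Bernig [Be] and Vernicos [V], and in the description of asymptotic cones by Flamm and Parreau [FP]. For exact isometries, the alternative between preserving and reversing the face lattice is due to Lemmens and Walsh [LW].

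*Proof.* In Steps 2 and 3, "face" means a nonempty proper face.

*Step 1. A conical model.* Let $s_1,\dots,s_m$ define the facets. Give $\mathbf R^m/\mathbf R\mathbf 1$ the norm $\|a\|=\max_i a_i-\min_i a_i$. By §2B, the map $\Lambda(x)=(-\log s_i(1,x))_i$ is an isometric embedding.

For a nonempty proper face $G$, let $e_G$ be the indicator vector of the set of facets containing $G$. Let $\Sigma$ be the set of nonnegative combinations of vectors $e_G$ whose faces form a chain. It is closed and invariant under positive scaling.

We claim that $\Sigma$ is at finite Hausdorff distance from the image of $\Lambda$. For each nonempty face $G$, including $P$, fix a vector $B_G$ representing its barycenter. By barycentric subdivision, the interior points of $K$ are the vectors

$$X=\sum_{l=0}^n\mu_lB_{G_l},\qquad\mu_l\ge0,\quad\mu_n>0,$$

where $G_0\subset\dots\subset G_n=P$ is a complete flag. Put $\bar\mu_l=\max_{l'\ge l}\mu_{l'}$. Up to bounded factors $s_i(X)$ equals $\bar\mu_l$, where $l$ is the first index for which $G_l$ is not contained in facet $i$. Hence

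$$\Lambda(x)=\sum_{l<n}\log(\bar\mu_l/\bar\mu_{l+1})\,e_{G_l}+O(1).$$

Every choice of nonnegative coefficients occurs in this sum, which proves the claim.

So $h$ induces a map $\tilde h:\Sigma\to\Sigma$ of finite distortion. The rescaled maps $a\mapsto\tilde h(Ta)/T$ have distortion $O(1/T)$ and move $0$ by $O(1/T)$. By a diagonal argument, every sequence $T\to\infty$ has a subsequence along which they converge uniformly on bounded sets. The limit is a distance-preserving map $J:\Sigma\to\Sigma$ with $J(0)=0$. It suffices to show that every such $J$ is the identity.

*Step 2. $J$ permutes the vectors $e_G$.* The unit sphere $S$ of $\Sigma$ is compact, so $J$ maps it onto itself. Its elements are the convex combinations $a$ of vectors $e_G$ along a chain. Let $a^-\subseteq a^+$ be the smallest and largest faces that occur in $a$ with positive coefficient. Then $a_i=1$ exactly when facet $i$ contains $a^+$, and $a_i=0$ exactly when it does not contain $a^-$. Since each face is an intersection of facets, for $a,b\in S$ we have

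$$\|a-b\|=2\iff b^-\not\subseteq a^+\ \text{ and }\ a^-\not\subseteq b^+.\tag{5.1}$$

Let $\Omega(a)=\{b\in S:\|a-b\|=2\}$. If $a^-\ne a^+$, then varying the coefficients produces other points of $S$ with the same set $\Omega(a)$.

Now suppose that $\Omega(a)=\Omega(e_G)$. Apply (5.1) with $b=e_E$, where $E$ is a vertex of $a^+$ or a facet containing $a^-$. It shows that each such $E$ is comparable with $G$. Hence $a^+\subseteq G\subseteq a^-$, and so $a=e_G$.

Thus the $e_G$ are exactly the points $a\in S$ that are determined by $\Omega(a)$. Consequently $J(e_G)=e_{\sigma(G)}$ for a permutation $\sigma$ of the faces. By (5.1), $\sigma$ and its inverse preserve comparability.

*Step 3. $J$ is the identity.* Fix a face $G$. Among the other faces comparable with $G$, join two if they are incomparable with each other. The faces below $G$, if there are any, form a connected set, because the vertices of $G$ are pairwise incomparable and each proper face of $G$ misses one of them. By duality the faces above $G$ form a connected set. No face below $G$ is joined to a face above it.

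It follows that $\sigma$ either preserves all inclusions involving $G$ or reverses all of them. Two comparable faces share an inclusion, so they are of the same type. The comparability graph is connected, so $\sigma$ is an automorphism or an anti-automorphism. By asymmetry it is the identity.

The same conclusion for the maps $a\mapsto J(ta)/t$ shows that $J$ fixes $te_G$ for all $t>0$. If $G$ is facet $i$ and $t$ is large, then

$$\|te_G-a\|-t=\max_{i'\ne i}a_{i'}-a_i.$$

The positive part of this number is $\max_{i'}a_{i'}-a_i$. So the distances to the points $te_G$ determine $a$ modulo $\mathbf R\mathbf 1$, and $J(a)=a$. $\square$

Asymmetry can be arranged by a change near a single facet.

**Lemma 5.2.** *Let $P_0\subset\mathbf R^n$, $n\ge3$, be a full-dimensional polytope with a facet $G$ that is a simplex. There is an asymmetric polytope $P\supset P_0$ such that every facet of $P_0$ other than $G$ is a facet of $P$.*

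*Proof.* To *stack* on a simplex facet is to add a vertex just beyond its barycenter. This replaces the facet by $n$ new simplex facets, keeps all other facets and all edges, and joins the new vertex to the $n$ vertices of the old facet.

Stack on $G$, and then repeatedly on new facets through a fixed vertex of $G$, until that vertex has degree greater than $2n$. Call the result $P_1$, and let $N$ be its number of vertices. Choose a new facet $\{y_1,\dots,y_n\}$. For $i=n+1,\dots,r$, stack a vertex $y_i$ on $\{y_{i-n},\dots,y_{i-1}\}$. Let $P$ be the final polytope, with $r$ large.

Each step adds $n-1$ facets and one vertex. So $P$ has more facets than vertices, and there is no anti-automorphism.

For $i>n$ the degree of $y_i$ is $n+\min(n,r-i)$. The set $B$ of vertices of degree greater than $2n$ is therefore a nonempty set of vertices of $P_1$. For large $r$, the vertex $y_r$ is the only one of degree $n$ at graph distance greater than $N$ from $B$. Every automorphism fixes it, and also fixes its neighbors, whose degrees $n+1,\dots,2n$ are distinct.

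So every automorphism fixes a complete flag. Any two complete flags are linked by changes of one face at a time, and the change in a given dimension is unique. Hence the automorphism fixes all flags. $\square$

## 6. A lower bound for all maps

This section shows that the bound $2\log n$ is optimal up to an absolute additive constant.

**Theorem 6.1.** *For every $n\ge12$ there is a polytope $P\subset\mathbf R^n$ with $0\in\operatorname{Int}(P)$ such that every map $g:\operatorname{Int}(P)\to\operatorname{Int}(P^\circ)$ satisfies*

$$\operatorname{dis}(g)\ge2\log\frac{n-11}6.$$

The polytope has a square array of distinguished faces. Near two of these faces, distances in $P$ are governed by the row sums of a certain matrix, and distances in $P^\circ$ by its column sums. For some pairs of faces the matrix is concentrated in one column, which forces $g$ to keep points away from the boundary. For the other pairs it is concentrated in one row, which forces the opposite.

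Put

$$k=\lfloor(n+1)/6\rfloor\ge2,\qquad k'=n+1-k,\qquad[k]=\{1,\dots,k\},$$

and write $\bar\imath=\min(i,k)$ for $i\in[k']$. Since $k-1\ge(n-10)/6$, we can fix $\eta>0$ with

$$\delta:=\frac1{k-1}+\eta\le\frac6{n-11}.$$

For $l\in[k]$, let $p_l\in\mathbf R^k$ have $l$th entry $1+\eta$ and all other entries $\eta$. A *node* is a pair $\alpha=(\alpha_1,\alpha_2)\in[k]^2$. The nodes with a given first coordinate form a *group*.

**Lemma 6.2.** *There is an asymmetric polytope $P\subset\mathbf R^n$ with $0\in\operatorname{Int}(P)$ whose cone $K$ has the following data. For each node $\alpha$ there are vectors $v_{\alpha j},z_{\alpha i}\in K$ and functionals $\ell_{\alpha i}\in K^*$, where $j\in[k]$ and $i\in[k']$, such that:*

(i) *The $v_{\alpha j}$ represent the vertices of a simplex face $E_\alpha$. The facets containing $E_\alpha$ are exactly those defined by the $\ell_{\alpha i}$.*

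(ii) *The $v_{\alpha j}$ and $z_{\alpha i}$ form a basis of $\mathbf R^{n+1}$. The value $\ell_{\alpha i}(z_{\alpha i'})$ is $1$ if $i=i'$ and $0$ otherwise.*

(iii) *For $\alpha\ne\beta$ there are numbers $\lambda_{\alpha\beta}=\lambda_{\beta\alpha}>0$ such that $W^{\alpha\beta}_{ij}=\ell_{\alpha i}(v_{\beta j})$ satisfies*

$$\lambda_{\alpha\beta}A_{ij}\le W^{\alpha\beta}_{ij}\le(1+\eta)\lambda_{\alpha\beta}A_{ij},\qquad A_{ij}=\begin{cases}p_{\beta_1}(\bar\imath),&\alpha_1\ne\beta_1,\\ p_{\alpha_2}(j),&\alpha_1=\beta_1.\end{cases}\tag{6.1}$$

We first deduce the theorem and then construct the polytope.

*Proof of Theorem 6.1.* We shall use the following observation twice. If $\pi_1,\dots,\pi_k$ are probability vectors on $[k]$, then there are $l\ne l'$ with

$$(\pi_l(l')+\eta)(\pi_{l'}(l)+\eta)\le\delta^2.\tag{6.2}$$

Indeed, the mean of $\pi_l(l')+\pi_{l'}(l)$ over pairs $l\neq l'$ is at most $2/(k-1)$, and the arithmetic–geometric mean inequality gives (6.2).

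Let $P$ be as in Lemma 6.2, and suppose that $D=\operatorname{dis}(g)$ is finite. Define $X^*$ and $\psi$ by the logarithmic barrier of the facets of $P$. The map $\psi^{-1}\circ g$ has finite distortion by Theorem 4.1. Theorem 5.1 and (4.2) then give $d_{P^\circ}(g(x),\psi(x))=o(T)$, uniformly for $d_P(0,x)=O(T)$. For each $X$ representing such a point $x$, we can thus choose $U$ representing $g(x)$ with

$$X^*\le U\le e^{o(T)}X^*.\tag{6.3}$$

In what follows $P$ and $g$ are fixed and $T\to\infty$. The sign $\sim$ means that a ratio tends to $1$, and $|\cdot|$ denotes the sum of the entries of a nonnegative vector.

*Step 1. Choice of test points.* Let $\Delta$ be the simplex of probability vectors on $[k]$. For a node $\alpha$ and $t\in\Delta$ put

$$X=X_\alpha(t)=\sum_j\xi_j(t)\,v_{\alpha j}+e^{-T}\sum_iz_{\alpha i},\qquad\xi_j(t)=e^{T(t_j-1/k)}.$$

By (ii) this is an interior point of $K$. Its coefficients lie in $[e^{-T},e^T]$, so it represents a point at distance $O(T)$ from $0$.

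Since $X^*(X)=1$, we have $X^*(v_{\alpha j})\le1/\xi_j$. By (i), some facet functional $s$ is positive at $v_{\alpha j}$ and zero at the other vertices of $E_\alpha$. For this functional $s(X)=O(\xi_j)$, so (2.5) bounds $X^*(v_{\alpha j})$ below by a constant multiple of $1/\xi_j$. The functional $U$ of (6.3) therefore satisfies

$$U(v_{\alpha j})=e^{o(T)}/\xi_j(t),\tag{6.4}$$

uniformly in $t$.

Give $t$ a *color* $j$ for which $U(v_{\alpha j})$ is smallest. By (6.4), a point of color $j$ has

$$t_j\ge\max_{j'}t_{j'}-o(1),\tag{6.5}$$

and in particular $t_j>0$ when $T$ is large.

The Knaster–Kuratowski–Mazurkiewicz lemma [KKM] states that closed sets $Z_1,\dots,Z_k\subset\Delta$ have a common point, provided that every $t\in\Delta$ lies in some $Z_j$ with $t_j>0$. Apply it to the closures of the color classes. We obtain a point $t_\alpha$ that is a limit of points of every color. No continuity of $g$ is needed for this. By (6.5), every coordinate of $t_\alpha$ is $1/k+o(1)$.

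Put $\xi_\alpha=\xi(t_\alpha)$ and $\sigma_\alpha=\xi_\alpha/|\xi_\alpha|$. In each group, use (6.2) to select two nodes $\alpha\ne\beta$ with

$$(\sigma_\alpha(\beta_2)+\eta)(\sigma_\beta(\alpha_2)+\eta)\le\delta^2.\tag{6.6}$$

Now move $t_\alpha$ by at most $T^{-2}$ to a point of color $\beta_2$. Likewise move $t_\beta$ to a point of color $\alpha_2$. We keep the same notation for the new points. Then (6.6) holds up to a factor $1+o(1)$, and all entries of $\xi_\alpha$ are $e^{o(T)}$.

For each of the $2k$ selected nodes put $X_\alpha=X_\alpha(t_\alpha)$, and let $U_\alpha$ be the corresponding functional.

*Step 2. Distances between test points.* Let $\alpha\neq\beta$ be selected nodes. We have $\ell_{\alpha i}(X_\alpha)=e^{-T}$, and by (i) every other facet functional has $s(X_\alpha)=e^{o(T)}$. Also

$$\ell_{\alpha i}(X_\beta)\sim\sum_jW_{ij}^{\alpha\beta}\xi_{\beta j}=e^{o(T)}.$$

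So for large $T$ the maximum in (2.1) is attained at one of the $\ell_{\alpha i}$, and

$$M(X_\beta/X_\alpha)\sim e^T\max_i\sum_jW^{\alpha\beta}_{ij}\xi_{\beta j}.\tag{6.7}$$

By (2.5) and (6.3), the value of $U_\alpha$ is $e^{o(T)}$ at the vertices of $E_\alpha$ and $e^{T+o(T)}$ at all other vertices of $P$. Write $U_\alpha$ as a nonnegative combination of facet functionals,

$$U_\alpha=e^T\sum_iu_{\alpha i}\,\ell_{\alpha i}+\sum_sc_s\,s,$$

where $s$ runs over the facets not containing $E_\alpha$. Evaluating at $\sum_jv_{\alpha j}$ shows that $c_s\le e^{o(T)}$. Hence $u_\alpha\ne0$ and

$$U_\alpha(v_{\beta j})\sim e^T\sum_iu_{\alpha i}W^{\alpha\beta}_{ij}.$$

The ratio $U_\alpha/U_\beta$ is $e^{T+o(T)}$ at the vertices of $E_\beta$ and at most $e^{o(T)}$ at the other vertices. With $w_{\beta j}=1/U_\beta(v_{\beta j})$ we obtain

$$M(U_\alpha/U_\beta)\sim e^T\max_j\ w_{\beta j}\sum_iu_{\alpha i}W^{\alpha\beta}_{ij}.\tag{6.8}$$

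Define

$$R_{\alpha\beta}=\frac{M(U_\alpha/U_\beta)}{M(X_\beta/X_\alpha)},\qquad\bar w_\alpha=\max_jw_{\alpha j},\qquad\rho_\alpha=\frac{|u_\alpha|\,\bar w_\alpha}{|\xi_\alpha|}.$$

By (2.2) and the definition of $D$,

$$e^{-D}\le R_{\alpha\beta}R_{\beta\alpha}\le e^D.\tag{6.9}$$

*Step 3. Nodes in the same group.* Let $\alpha,\beta$ be the two nodes selected from one group. By the choice of colors, $w_{\beta j}=\bar w_\beta$ for $j=\alpha_2$. Write $\lambda=\lambda_{\alpha\beta}$. By (6.1), the maximum in (6.8) is at least $(1+\eta)\lambda|u_\alpha|\bar w_\beta$. The maximum in (6.7) is at most $(1+\eta)\lambda|\xi_\beta|(\sigma_\beta(\alpha_2)+\eta)$. Thus

$$R_{\alpha\beta}\ge(1-o(1))\,\frac{|u_\alpha|\,\bar w_\beta}{|\xi_\beta|\,(\sigma_\beta(\alpha_2)+\eta)}.$$

Multiply this by the same inequality with $\alpha$ and $\beta$ exchanged. By (6.6) and (6.9) we get $\rho_\alpha\rho_\beta\le(1+o(1))\delta^2e^D$. From each group we can therefore retain one node $\alpha$ with

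$$\rho_\alpha^2\le(1+o(1))\,\delta^2e^D.\tag{6.10}$$

*Step 4. Nodes in different groups.* For each of the $k$ retained nodes, define a probability vector on $[k]$ by

$$\pi_\alpha(l)=\frac1{|u_\alpha|}\sum_{i:\ \bar\imath=l}u_{\alpha i}.$$

By (6.2), two distinct retained nodes satisfy $(\pi_\alpha(\beta_1)+\eta)(\pi_\beta(\alpha_1)+\eta)\le\delta^2$.

For this pair, again write $\lambda=\lambda_{\alpha\beta}$. By (6.1), the maximum in (6.8) is at most $(1+\eta)\lambda|u_\alpha|(\pi_\alpha(\beta_1)+\eta)\bar w_\beta$. Taking $i=\beta_1$ shows that the maximum in (6.7) is at least $(1+\eta)\lambda|\xi_\beta|$. Thus

$$R_{\alpha\beta}\le(1+o(1))\,\frac{|u_\alpha|\,\bar w_\beta}{|\xi_\beta|}\,(\pi_\alpha(\beta_1)+\eta).$$

Multiply by the exchanged inequality and use (6.9) and (6.10). This gives

$$e^{-D}\le(1+o(1))\,\delta^2\rho_\alpha\rho_\beta\le(1+o(1))\,\delta^4e^D.$$

Letting $T\to\infty$, we obtain $D\ge2\log(1/\delta)\ge2\log\frac{n-11}{6}$. $\square$

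*Proof of Lemma 6.2.* Adjoin an auxiliary node $*=(0,1)$, and put $p_0=(1,\dots,1)$. Define

$$\theta(t)=(1,t,t^2),\qquad\theta^*(s)=(s^2,-2s,1),$$

so that $\langle\theta^*(s),\theta(t)\rangle=(s-t)^2$. Split $\mathbf R^{n+1}$ as

$$(\mathbf R^3\otimes\mathbf R^k)\oplus(\mathbf R^3\otimes\mathbf R^k)\oplus\mathbf R^{n+1-6k},$$

and let $e_1,\dots,e_k$ be the standard basis of $\mathbf R^k$. For $i,j\in[k]$ and a large number $N$, put

$$v_{\beta j}=\big(\theta(\beta_1)\otimes p_{\beta_1},\ \theta(\beta_2)\otimes e_j,\ 0\big),\qquad\ell_{\alpha i}=\big(N\theta^*(\alpha_1)\otimes e_i,\ \theta^*(\alpha_2)\otimes p_{\alpha_2},\ 0\big).$$

Then

$$\ell_{\alpha i}(v_{\beta j})=N(\alpha_1-\beta_1)^2\,p_{\beta_1}(i)+(\alpha_2-\beta_2)^2\,p_{\alpha_2}(j).$$

This is zero for $\alpha=\beta$ and positive otherwise.

For distinct ordinary nodes, let $\sqrt{1+\eta}\,\lambda_{\alpha\beta}$ equal $N(\alpha_1-\beta_1)^2$ if $\alpha_1\ne\beta_1$, and $(\alpha_2-\beta_2)^2$ otherwise. For large $N$, (6.1) then holds with strict inequalities for all $i\le k$.

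For fixed $\alpha$, the $k$ vectors $v_{\alpha j}$ are independent, and so are the $k$ functionals $\ell_{\alpha i}$. The annihilator of the $v_{\alpha j}$ has dimension $k'$. Extend the $\ell_{\alpha i}$ to a basis of it by adding functionals $\ell_{\alpha i}$, $k<i\le k'$, that are close to $\ell_{\alpha k}$. If they are close enough, then positivity and (6.1) hold for all $i\in[k']$. This gives (iii).

Choose vectors $z_{\alpha i}$ on which the $\ell_{\alpha i'}$ take the values required in (ii). Together with the $v_{\alpha j}$ they form a basis. Add a large multiple of $\sum_jv_{\alpha j}$ to each $z_{\alpha i}$. This preserves (ii), and it makes $\ell_{\beta i'}(z_{\alpha i})>0$ for all $\beta\ne\alpha$.

Let $K_0$ be the cone generated by all the $v_{\alpha j}$ and $z_{\alpha i}$, including those of the auxiliary node. It has nonempty interior. It is pointed, because $\ell_{\alpha1}+\ell_{\beta1}$ is positive on every generator when $\alpha\ne\beta$. After a linear change of coordinates it is the cone over a polytope $P_0$ with $0\in\operatorname{Int}(P_0)$.

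Each $\ell_{\alpha i}$ is nonnegative on $K_0$. It vanishes on exactly $n$ generators, namely the $v_{\alpha j}$ and the $z_{\alpha i'}$ with $i'\ne i$, and these are independent. So the $\ell_{\alpha i}$ define distinct simplex facets.

Apply Lemma 5.2 to the facet of $\ell_{*1}$, and let $P$ be the resulting asymmetric polytope. For an ordinary node $\alpha$, the facets of the $\ell_{\alpha i}$ are still facets of $P$. Their intersection is the simplex $E_\alpha$.

Finally, a facet functional of $P$ that vanishes on $E_\alpha$ is a linear combination of the $\ell_{\alpha i}$. Evaluating it at the $z_{\alpha i}$ shows that the coefficients are nonnegative. Since it spans an extreme ray of $K^*$, it is a multiple of a single $\ell_{\alpha i}$. This proves (i). $\square$

**Corollary 6.3.** *For $n\ge12$ the bounds (1.4) hold. Moreover, the Gromov–Hausdorff distance between polar Hilbert geometries satisfies*

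$$\log\frac{n-11}6\le\sup_{C\subset\mathbf R^n}d_{GH}\big((\operatorname{Int}(C),d_C),(\operatorname{Int}(C^\circ),d_{C^\circ})\big)\le\log n.$$

*Proof.* Theorem 6.1, together with Theorem 4.1 for an $(n+1)$-barrier, gives (1.4). The Gromov–Hausdorff distance is half the infimum of the distortions of correspondences. The graph of the bijection $\psi$ is a correspondence, and every correspondence contains the graph of a map. $\square$

These bounds concern the worst body in each dimension. They leave the exact value of $\mathcal D(n)$ undetermined within an interval of length $2\log6+o(1)$.
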